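# The least loss of anonymity of an election through a mix of bounded memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an election with $n$ voters and $q$ candidates, the ballots are published after one pass through a mix that cannot read them and can store at most $m$ of them. We ask how much the published list must reveal beyond the tally, measured by conditional capacity. For $2\le q\le m$ and $n\ge 9m$ we determine the least loss up to an absolute constant factor. As $n\to\infty$, the least loss per $m$ voters is $\frac q2\big(\log M+O(\log\log 16M)\big)$, where $M=\min\{q^3,m/q\}$. For fixed $q$ this stays bounded as $m$ grows, whereas threshold and pool mixes with a fixed schedule lose $\Omega(\log m)$. The bound is attained by a mix whose delay distribution is secret and is drawn afresh for every batch.

## 1 Introduction

In this paper we study how well a mix can protect an election when it is too small to hold all the ballots. Chatzikokolakis, Palamidessi and Panangaden [4] model an anonymity protocol as a channel from secret events to observable ones. In an election the secret is the sequence $A$ of the votes, and the observable is the reordered list $O$. The list always discloses the tally $R$, so they measure the loss of anonymity by the *conditional capacity* $\max_{p(a)}I(A;O|R)$. This is zero for a uniform reordering, and they point out that it can be positive for a non-uniform one.

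A device that stores $m<n$ ballots cannot reorder uniformly, since it must begin to release ballots before the last one arrives. It is then natural to ask which reordering it should use, and how much loss is unavoidable.

The obvious solution is the threshold mix, which shuffles consecutive batches of $m$ ballots. It reveals the tally of every batch, that is, about $(q-1)\log(m/q)$ per $m$ voters. A pool mix keeps some ballots back, but the law of large numbers makes its behaviour predictable. The attacker knows almost exactly which proportion of each input batch goes to each output batch, and he can undo the mixture. We show that a mix can do much better by keeping these proportions secret, and we determine how much better.

### 1.1 Contribution

Let $2\le q\le m$ and $n\ge9m$, and put
$$K=\frac nm,\qquad M=\min\Big\{q^3,\frac mq\Big\},\qquad \Delta=q\min\{q,K\}\log\frac{2m}q .$$
Let $L^*$ be the least conditional capacity of a one-pass mix of memory $m$ whose choices are independent of the votes. The attacker is passive, and the mix neither adds nor drops ballots.

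- We show that $L^*=\Theta(Kq\log 2M+\Delta)$, with absolute constants. For two candidates this is $\Theta(n/m+\log m)$.
- We show that $L^*=\frac{Kq}2\log M+O(Kq\log\log 16M+\Delta)$, which gives the leading constant for long elections with large $M$. In particular, if $m\ge q^4$, a long election loses $(\frac32+o(1))\,q\log q$ per $m$ voters as $q\to\infty$.
- We show that, for fixed $q$, the order $n/m$ cannot be reached by mixes with a fixed schedule, nor by mixes whose maximum delay is $o(m\log m)$.

### 1.2 Related work

Mixes are due to Chaum [5], and threshold and pool mixes are surveyed in [16]. Stop-and-go mixes [9] delay each message independently according to a public distribution, whose choice is studied by Danezis [8]. Our construction is a variant of them with a hidden distribution. Optimal mixing for sources with given statistics is studied in [18]. Here the distribution of the votes is arbitrary. Oblivious shuffles such as [14] also use little private memory, but make several passes over external storage.

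The closest optimization problem is the permuting jammer channel of Ahlswede and Kaspi [1], applied to privacy in [3]. There the device *sees* the symbols. In our notation, they obtain a capacity of $1/m$ bits per symbol for $q=2$. Lower bounds for that model apply to ours, but its strategies cannot be used on encrypted ballots. Chen and Sakai [6] study the asymptotic capacity of one particular release rule, the grabbag channel, whose outputs are drawn at random from the store. A uniform permutation followed by noise is studied in [13,17]. We know of no earlier work that determines the minimum over the mixes that cannot read their input.

The idea behind our upper bound comes from fading channels. Koch and Lapidoth [10], using the method of [12], prove that a scalar channel with unknown path gains has bounded capacity if the variances of the gains decay at most geometrically. They use a Cauchy density scaled by an earlier output. Lemma 11 is a vector version of that argument, combined with a determinant inequality familiar from regression and bandit problems [11,15]. We also have to obtain the sharp dependence on $q$, and to realize the unknown gains by permuting discrete ballots within a strict memory bound.

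### 1.3 Plan of the paper

Section 2 lists the facts that we need from information theory, and Section 3 defines the problem. Section 4 proves the lower bounds. Section 5 constructs the mix and proves the upper bounds. Section 6 compares the result with other kinds of mixes.

## 2 Preliminaries on Information Theory

Logarithms are natural, $H$ is entropy, $h$ is differential entropy, and $|\cdot|$ is the Euclidean norm of a vector or the size of a set. The letters $C,c$ denote positive absolute constants, which may change from line to line. We write $F\preceq G$ when $G-F$ is positive semidefinite.

We use the following standard bounds [7].

- If $X$ is $r$-dimensional and can be estimated from $Y$ with mean squared error at most $D$, then $h(X|Y)\le\frac r2\log(2\pi eD/r)$.
- If $X$ is an integer and $E(X-y)^2\le D$ for some real $y$, then $H(X)\le\frac12\log\big(2\pi e(D+\frac1{12})\big)$.
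- If $X$ is a non-negative integer, then $H(X)\le1+\log(1+EX)$.
- For every probability density $g$ we have $h(X)\le-E\log g(X)$.

Let $\theta$ be uniform on the simplex of distributions over $q$ candidates, and let $\bar\theta$ be its mean. Then $E|\theta-\bar\theta|^2\le1/q$. Within the hyperplane of the simplex, $h(\theta)=\log(\sqrt q/(q-1)!)\ge-(q-1)\log(q-1)$. So if $\theta$ can be estimated from $Y$ with mean squared error at most $D$, then
$$I(\theta;Y)\ge\frac{q-1}2\log\frac1{2\pi eqD}.\tag1$$

We also need a special case of the Zamir–Feder inequality.

**Theorem 1 ([19])** *Let $X$ have independent coordinates, each uniform on an interval of length $1$, and let $F$ be a matrix of full row rank. Then $h(FX)\ge\frac12\log\det(FF^\top)$.*

## 3 Loss of anonymity under a memory bound

The votes $A=(A_1,\dots,A_n)\in\{1,\dots,q\}^n$ are listed in order of arrival. The tally $R$ is the vector that counts the votes for each candidate.

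**Definition 2** *A mix of memory $m$ is a random permutation $\pi$ of $\{1,\dots,n\}$, independent of $A$, such that $\pi(i)\ge i-m+1$ for all $i$. Its output is the list $O$ given by $O_{\pi(i)}=A_i$.*

Equivalently, for every $i\ge m$, the first $i-m+1$ entries of the list are taken from the first $i$ ballots. The attacker knows the distribution of $\pi$, but not its value.

**Definition 3** *The loss of a mix is its conditional capacity $L=\max_{p(a)}I(A;O|R)$. We denote by $L^*$ the infimum of $L$ over the mixes of memory $m$.*

From now on we assume $2\le q\le m$ and $n\ge9m$. We use $K,M,\Delta$ as in Section 1.1, and we put
$$\Delta_0=Kq+q\log\frac{2m}q .$$
Since $R$ is a function of $A$ and also of $O$, every input distribution satisfies
$$L\ge I(A;O)-H(R),\qquad H(R)\le\log\binom{n+q}q\le q\log\frac{2en}q\le\Delta_0.\tag2$$

The output of the threshold mix depends on $A$ only through the tallies of its batches. Hence
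$$L^*\le\lceil K\rceil\log\binom{m+q}q\le CKq\log\frac{2m}q.\tag3$$

## 4 Estimating the votes from the list

In this section we fix an arbitrary mix of memory $m$ and construct input distributions under which it leaks.

### 4.1 Two elementary attacks

The first bound will allow us to absorb error terms, including the entropy of the tally. Its first half adapts the repetition idea of [1].

**Proposition 4** *Every mix of memory $m$ has $L\ge c\Delta_0$. The bound $L\ge cKq$ holds even if $\pi$ may depend on $A$.*

PROOF. Let $r=\lfloor q/2\rfloor$, and arrange $2r$ of the candidates in pairs $(j,0),(j,1)$, for $1\le j\le r$. Voters not mentioned below vote for a fixed candidate.

Put $u=\lceil4m/r\rceil$, and form $\lfloor K/9\rfloor$ consecutive blocks of $2ru\le9m$ voters. For each block choose independent fair bits $z_1,\dots,z_r$. The first half of the block gives $u$ votes to each $(j,z_j)$, and the second half gives $u$ votes to each $(j,1-z_j)$. The tally is constant.

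Let $i$ be the midpoint of a block. The first $i-m+1$ entries of the list are the first $i$ ballots with $m-1$ of them removed. The attacker guesses $z_j$ by choosing the member of pair $j$ that is more frequent among these entries. He can be wrong only if at least $u$ ballots of that pair were removed, so at most $r/4$ of his guesses are wrong. By Fano's inequality and concavity, the list reveals on average at least $\log2-H(\frac14,\frac34)>\frac18$ per bit. Hence $L\ge cKq$.

For the second attack, choose $p_1,\dots,p_r$ independently and uniformly in $[0,1]$. Each of the first $2m$ voters independently picks a uniform $j$, and votes $(j,1)$ with probability $p_j$ and $(j,0)$ otherwise. Voter $2m+i$, for $i\le 2m$, votes for the partner of the candidate of voter $i$. Then $R$ is independent of $p$, so $L\ge I(p;O|R)=I(p;O)$.

The first $m$ entries of the list come from the first $2m$ voters. Given $p$, the number of them equal to $(j,1)$ is binomial with parameters $m$ and $p_j/r$. This gives an estimate of $p_j$ with mean squared error at most $r/m$, so
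$$L\ge\frac r2\log\frac m{2\pi er}\ge\frac q6\log\frac{2m}q-Cq .$$
Together with $L\ge cKq$, this proves the claim. □

### 4.2 Undoing the mixture

Fix integers $\ell\ge m$ and $T\le n/\ell$, and put $\lambda=\ell-m+1$. For $1\le t\le T$, *block* $t$ consists of the voters in $((t-1)\ell,t\ell]$. *Window* $t$ consists of the positions of the list in $((t-1)\ell-m+1,\ t\ell-m+1]$. Let $B_{t,s}$ be the number of ballots of block $s$ that are placed in window $t$, and let $B_t=(B_{t,1},\dots,B_{t,t})$.

The first $t$ windows contain only ballots of the first $t$ blocks, and they contain all but $m-1$ of them. It follows that $B_{t,s}=0$ for $s>t$, and that
$$B_{t,t}\ge\lambda,\qquad\sum_sB_{t,s}\le\ell,\qquad\sum_{s\le t\le T}(t-s+1)B_{t,s}\le2T\ell.\tag4$$
For the last inequality, sum $\sum_{s\le u<t}B_{t,s}\le m-1$ over $u<T$, and add the middle inequality summed over $t$.

We use the following input distribution. The vectors $\theta_1,\dots,\theta_T$ are independent and uniform on the simplex. Given these, the voters of block $t$ vote independently according to $\theta_t$. The remaining votes are fixed.

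The next lemma says that the mix leaks whenever the vectors $B_t$ have good approximations of small entropy.

**Lemma 5** *Let $\tilde B_t\in\mathbb R^t$ be functions of $\pi$ such that $\tilde B_{t,t}\ge\lambda$ and*
$$q\ell+\frac1T\sum_tE|B_t-\tilde B_t|^2\le\delta^2\ell^2 .$$
*Then*
$$I(A;O)\ge T(q-1)\log\frac\lambda{5\delta\ell}-\sum_tH(\tilde B_t).$$

PROOF. Let $X_t$ be the tally of window $t$, let $\ell_t$ be the size of that window, and put $\varphi_s=\theta_s-\bar\theta$. Then
$$X_t-\ell_t\bar\theta=\sum_{s\le t}B_{t,s}\varphi_s+\nu_t,$$
where, given $\pi$ and $\theta_1,\dots,\theta_T$, the vector $\nu_t$ has mean zero and $E|\nu_t|^2\le\ell$. From $X_t$, $\tilde B_t$ and $\theta_{<t}$ we form the estimate
$$\hat\varphi_t=\frac1{\tilde B_{t,t}}\Big(X_t-\ell_t\bar\theta-\sum_{s<t}\tilde B_{t,s}\varphi_s\Big).$$
Its error is $\big(\nu_t+\sum_{s\le t}(B_{t,s}-\tilde B_{t,s})\varphi_s\big)/\tilde B_{t,t}$. Given $\pi$, the terms in the numerator are centred and uncorrelated. So the mean squared error is at most
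$$D_t=\lambda^{-2}\big(\ell+E|B_t-\tilde B_t|^2/q\big).$$
Since $\theta_t$ is independent of $\theta_{<t}$, inequality (1) gives
$$I(\theta_t;O|\theta_{<t})\ge I(\theta_t;X_t,\tilde B_t,\theta_{<t})-H(\tilde B_t)\ge\frac{q-1}2\log\frac1{2\pi eqD_t}-H(\tilde B_t).$$
The left sides add up to $I(\theta_1,\dots,\theta_T;O)\le I(A;O)$. The average of $qD_t$ is at most $(\delta\ell/\lambda)^2$. We conclude by convexity, as $\sqrt{2\pi e}<5$. □

By (4), the mix cannot draw many ballots from each of many old blocks. As a result, the rounded vector $B_t$ is an integer partition of a small number.

**Lemma 6** *For every real $J\ge1$ there are functions $\tilde B_t$ of $\pi$ such that $\tilde B_{t,t}\ge\lambda$ and*
$$\frac1T\sum_tE|B_t-\tilde B_t|^2\le\frac{3\ell^2}{J^3},\qquad\sum_tH(\tilde B_t)\le CTJ .$$

PROOF. Fix $t$. For $0\le k<t$ put $\beta_k=B_{t,t-k}/\ell$ and $r_k=\lfloor J^2\beta_k\rfloor$, and let $\Lambda_t=\sum_k(k+1)\beta_k$. By (4), the average of $\Lambda_t$ over $t$ is at most $2$.

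Define $\tilde B_{t,t-k}=\ell r_k/J^2$, and raise $\tilde B_{t,t}$ to $\lambda$ if it is smaller. This last step does not increase the error, because $B_{t,t}\ge\lambda$. Separating the terms with $k+1\le J$ from the others, we get
$$\frac{|B_t-\tilde B_t|^2}{\ell^2}\le\sum_k\min\{\beta_k,J^{-2}\}^2\le J\cdot J^{-4}+J^{-2}\sum_{k+1>J}\beta_k\le\frac{1+\Lambda_t}{J^3}.$$
This proves the first inequality.

Now read $r_k$ as the number of parts of size $k+1$ in a partition of the integer $y_t=\sum_k(k+1)r_k\le J^2\Lambda_t$. An integer $y$ has at most $\exp(\pi\sqrt{2y/3})\le e^{3\sqrt y}$ partitions [2, Chapter 14]. Hence
$$H(\tilde B_t)\le H(y_t)+3E\sqrt{y_t}\le1+\log(1+Ey_t)+3\sqrt{Ey_t}.$$
The average of $Ey_t$ is at most $2J^2$, and the second inequality follows by concavity. □

**Theorem 7** *Let $2\le q\le m$ and $n\ge 9m$. Every mix of memory $m$ satisfies*
$$L\ge\frac{Kq}2\log M-CKq\log\log16M-Cq\log\frac{2m}q\tag5$$
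*and*
$$L\ge c\,(Kq\log2M+\Delta).\tag6$$

PROOF. Take $\eta=1/\log16M$, $\ell=\lfloor(1+\eta)m\rfloor$ and $T=\lfloor n/\ell\rfloor$. Then $\lambda/\ell\ge\eta/2$ and $(1-\eta)K-1\le T\le K$.

Apply Lemma 6 with $J=M^{1/3}\le q$. Since $q/\ell\le1/M$, Lemma 5 applies with $\delta^2=4/M$, and gives
$$I(A;O)\ge T\Big((q-1)\log\frac{\eta\sqrt M}{20}-Cq\Big)\ge Tq\Big(\frac12\log M-C\log\log16M\Big).$$
In the second step we used $\log M\le3\log q\le3q$. Now (5) follows from (2), the bounds on $T$, and the inequalities $\eta\log M\le1$ and $M\le m/q$.

We have $\frac12\log M-C\log\log16M\ge\frac14\log2M-C'$ for an absolute constant $C'$. So (5) and Proposition 4 give
$$Kq\log2M\le4L+C\Delta_0\le CL .$$
If $m<q^4$, then $M=m/q$ and $\Delta\le Kq\log2M$, which proves (6).

Suppose that $m\ge q^4$. Then $\log(2m+1)\le2\log(m/q)$. Take $\ell=2m$, $T=\lfloor\min\{q,K\}/16\rfloor$, $\tilde B_t=B_t$ and $\delta^2=q/\ell$. Each $B_t$ has at most $T$ entries, so
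$$H(B_t)\le T\log(2m+1)\le\frac q8\log\frac mq .$$
Since $(q-1)/2\ge q/4$, Lemma 5 gives
$$I(A;O)\ge Tq\Big(\frac18\log\frac mq-C\Big)\ge\frac\Delta{128}-C\Delta_0 ,$$
where the first inequality is trivial if $T=0$. By (2) and Proposition 4 we obtain $\Delta\le CL$. □

The proof explains the exponent $3$ in $M$. At an entropy cost of $O(q)$ per block, the attacker can be told the mixing proportions with precision $q^{-3/2}$. He then estimates $q-1$ parameters of the block with that relative precision, unless the sampling error $\sqrt{q/m}$ is larger.

## 5 A mix with a secret delay distribution

### 5.1 Description of the protocol

Lemma 6 suggests what a good mix should do: each output should draw on about $q$ earlier batches, with unpredictable proportions of order $q^{-2}$. Fix $0<\eta\le1/16$, and put
$$b=m-\lfloor8\eta m\rfloor,\qquad T=\lceil n/b\rceil,\qquad\rho=1-\frac1{2q},\qquad\varepsilon=\frac\eta{4q^2}.$$

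**Definition 8** *The secret-delay mix works in $T$ rounds. In round $t$ it does the following.*

1. *It receives the next $b$ ballots, or the remaining ones if $t=T$.*
2. *It draws independent variables $U_{t,k}$, $k\ge1$, uniform on $[1,2]$, and sets*
$$W_{t,k}=\eta2^{-k}+\varepsilon\rho^kU_{t,k}\quad(k\ge1),\qquad W_{t,0}=1-\sum_{k\ge1}W_{t,k}.$$
3. *It gives each new ballot, independently, the due date $t+k$ with probability $W_{t,k}$.*
4. *Let $P_t$ be the set of all ballots received so far whose due date exceeds $t$. The round is crowded if $|P_t|>8\eta m$. If the round is crowded or $t=T$, the mix releases all stored ballots. Otherwise it releases the stored ballots with due date $t$. The released ballots are put in uniformly random order.*

At most $m-b$ ballots remain after any round. So a ballot $i$ received in round $t$ has $\pi(i)\ge(t-1)b-(m-b)+1\ge i-m+1$, and the mix has memory $m$.

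For $k\ge1$ we have $W_{t,k}\le w_k:=\eta2^{-k}+2\varepsilon\rho^k$. Direct calculation gives
$$\sum_{k\ge1}w_k\le2\eta,\qquad\sum_{k\ge1}kw_k\le4\eta,\qquad W_{t,k+1}\ge\frac\eta2W_{t,k}\quad(k\ge0).\tag7$$

Fix any input distribution. Let $x_t\in\mathbb Z^q$ be the tally of the ballots received in round $t$, with $x_t=0$ for $t\le0$. Let $N_t$ be the tally of the ballots with due date $t$, and let $N=(N_1,\dots,N_T)$. We first show that crowded rounds cost little.

**Lemma 9** $I(A;O|R)\le I(A;N)+CTq$.

PROOF. Let $\Xi$ record, for each round $t<T$, the candidate and the remaining delay of every ballot released in that round before its due date. Then $N$ and $\Xi$ determine the tally released in each round $t<T$. Together with $R$, they determine that of round $T$. Given these tallies, $O$ is independent of $A$. Since $R$ is a function of $A$,
$$I(A;O|R)\le I(A;N,\Xi|R)\le I(A;N,\Xi)\le I(A;N)+H(\Xi).$$

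Condition on $U$. The variable $X=|P_t|$ is a sum of independent indicators, and by (7) its mean and variance are at most $4\eta m$. In a crowded round $X-EX\ge X/2$, so $X\le(X-EX)^2/(2\eta m)$. Therefore
$$E\big[\,|P_t|\,\mathbf 1\{t\text{ is crowded}\}\big]\le2 .$$

The weights $W_{s,k}$, $k\ge1$, lie between $\eta2^{-k}+\varepsilon\rho^k$ and twice this value. So, given $U$ and $P_t$, each ballot of $P_t$ has expected remaining delay at most $2/(1-\rho)=4q$. Writing candidates and remaining delays in unary, with separators, gives a prefix code for $\Xi$ of expected length at most $Cq$ per round. □

### 5.2 Separating the sampling noise

Define
$$Y_t=E[N_t|A,U]=\sum_{k\ge0}W_{t-k,k}\,x_{t-k},\qquad V_t=Y_t+D_t,$$
where the $D_t$ are uniform on $[0,1]^q$ and independent of each other and of everything else. They are used only in the analysis. By (7), the coordinates $Y_{t,j}$ of $Y_t$ add up to at most $2m$.

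**Lemma 10** *We have*
$$I(A;N)\le\min\Big\{I(A;V),\ \frac{Tq}2\log\frac mq\Big\}+CTq\log\frac1\eta+Cq\log\frac{2m}q .$$

PROOF. Put $\Phi=\frac12\sum_{t\le T}\sum_jE\log(1+Y_{t,j})$. We first prove that
$$H(N|A,U)\ge\Phi-\frac{Tq}2\log\frac2\eta-\frac q2\log\Big(1+\frac{2m}q\Big).\tag8$$

Fix $A$ and $U$, and generate the delays in two steps. A ballot of round $s$ first receives the tentative delay $k\ge1$ with probability $2W_{s,k}$, and otherwise the delay $0$. A fair coin then decides whether a positive tentative delay is kept or replaced by $0$. Let $X_{t,j}$ count the ballots for candidate $j$ that have a positive tentative delay and tentative due date $t$.

The coins of these ballots do not affect $N_{t+1},\dots,N_T$. Given the tentative delays and all the other coins, the coordinates of $N_t$ are independent shifted binomials with parameters $X_{t,j}$ and $\frac12$. The largest probability of such a binomial is at most $(1+X_{t,j})^{-1/2}$. Hence, for the fixed $A$ and $U$,
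$$H(N_t|N_{>t})\ge\frac12\sum_jE\log(1+X_{t,j}).$$

A sum $X$ of independent indicators with mean $\mu$ satisfies
$$E\frac1{1+X}=\int_0^1Ez^X\,dz\le\int_0^1e^{-\mu(1-z)}dz\le\frac2{1+\mu},$$
so $E\log(1+X)\ge\log\frac{1+\mu}2$ by Jensen's inequality. By (7), the mean of $X_{t+1,j}$ is at least $\eta Y_{t,j}$. Therefore
$$E\log(1+X_{t+1,j})\ge\log(1+Y_{t,j})-\log\frac2\eta .$$
The chain rule, applied backwards in time, now accounts for all the terms of $\Phi$ with $t<T$. By concavity, those with $t=T$ add up to at most $\frac q2\log(1+2m/q)$. This proves (8).

Given $A,U,D$, the variable $N_{t,j}$ has mean $Y_{t,j}$ and variance at most $Y_{t,j}$. So $E[(N_{t,j}-V_{t,j})^2|V]\le V_{t,j}+1$. As $V_{t,j}\le Y_{t,j}+1$, we get $H(N|V)\le\Phi+CTq$. Moreover
$$I(A;N)\le I(A;V)+I(A,U;N|V)=I(A;V)+H(N|V)-H(N|A,U).$$
With (8), this gives the first of the two bounds.

For the second, let $Q_{t,j}=\lfloor\sqrt{Y_{t,j}}\rfloor$. Then $E[(N_{t,j}-Q_{t,j}^2)^2|Q]\le10(1+Q_{t,j}^2)$, so $H(N|Q)\le\Phi+CTq$. Also
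$$H(Q)\le\sum_{t,j}\Big(1+\log\big(1+\sqrt{EY_{t,j}}\big)\Big)\le\frac{Tq}2\log\frac mq+CTq .$$
We conclude from $I(A;N)\le H(Q)+H(N|Q)-H(N|A,U)$ and (8). □

### 5.3 Independence from the size of the memory

We now bound $I(A;V)$ by a quantity whose rate per round does not depend on $m$. The reason is that the recent inputs determine an ellipsoid which controls both the size of the output and the size of the noise created by $U$. The volume of this ellipsoid cancels.

**Lemma 11** *We have*
$$I(A;V)\le Tq\Big(\frac32\log q+\log\frac1\eta+C\Big)+Cq^2\log m .$$

PROOF. For all $t\le T$ define the following function of $A$:
$$G_t=q^2\,\mathrm{Id}+\sum_{k\ge0}\rho^{2k}x_{t-k}x_{t-k}^\top .$$
Note that $\rho^2G_{t-1}\preceq G_t$. Put $\Psi=\frac12\sum_{t=1}^TE\log\det G_{t-1}$.

*The entropy of the noise.* Fix $A=a$. The variables $D_t$ and $U_{t-k,k}$, $1\le k<t$, do not occur in $V_{t+1},\dots,V_T$, nor in $W_{t,0}$. Given all the other variables $U$ and $D$, the vector $V_t$ is a translate of
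$$D_t+\varepsilon\sum_{1\le k<t}\rho^kU_{t-k,k}\,x_{t-k}.$$
Theorem 1 and the inequality $\varepsilon\rho q\le1$ give
$$h(V_t|V_{>t},A=a)\ge\frac12\log\det\Big(\mathrm{Id}+\varepsilon^2\sum_{k\ge1}\rho^{2k}x_{t-k}x_{t-k}^\top\Big)\ge\frac12\log\det(\varepsilon^2\rho^2G_{t-1}).$$
Summing over $t$ and averaging over $a$, we get
$$h(V|A)\ge\Psi-Tq\Big(2\log q+\log\frac1\eta+C\Big).\tag9$$

*An observable substitute for $G_t$.* Put $\sigma=\rho^4>\frac14$, $V_0=0$, and
$$Z_t=V_t-\rho V_{t-1},\qquad S_t=\mathrm{Id}+\sum_{l=0}^{t-1}\sigma^lZ_{t-l}Z_{t-l}^\top .$$
We claim that
$$E[S_t|A]\preceq CG_t.\tag{10}$$

Fix $A$, $t$ and $f\in\mathbb R^q$, and put $\gamma=f^\top G_tf$. For a random sequence $X$ that vanishes at times $s\le0$, define the seminorm
$$\|X\|^2=\sum_{l\ge0}\sigma^lE(f^\top X_{t-l})^2 .$$
Delaying a sequence by one step multiplies its seminorm by at most $\sigma^{-1/2}<2$. Write
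$$V_s=F_s+F'_s+D_s+\frac32\varepsilon\sum_{k\ge1}\rho^kx_{s-k},$$
where
$$F_s=W_{s,0}x_s+\eta\sum_{k\ge1}2^{-k}x_{s-k},\qquad F'_s=\varepsilon\sum_{k\ge1}\rho^k\big(U_{s-k,k}-\tfrac32\big)x_{s-k}.$$
The last sum in $V_s$ contributes only $\frac32\varepsilon\rho x_{s-1}$ to $Z_s$. Hence
$$\|Z\|\le C\big(\|x\|+\|F\|+\|F'\|+\|D\|\big).$$
We bound the four terms.

- Since $\sigma\le\rho^2$, we have $\|x\|^2\le\gamma$.
- By Cauchy–Schwarz, $(f^\top F_s)^2\le2\sum_{k\ge0}2^{-k}(f^\top x_{s-k})^2$. Since $\rho\ge\frac34$, we have $\sum_{k=0}^l\sigma^{l-k}2^{-k}\le9\rho^{2l}$. So $\|F\|^2\le18\gamma$.
- By independence, $E(f^\top F'_{t-l})^2\le\varepsilon^2f^\top G_{t-l}f\le\varepsilon^2\rho^{-2l}\gamma$. So $\|F'\|^2\le2q\varepsilon^2\gamma\le\gamma$.
- Finally, $\|D\|^2\le q|f|^2/(1-\sigma)\le2q^2|f|^2\le2\gamma$.

Thus $E f^\top S_tf=|f|^2+\|Z\|^2\le C\gamma$, which is (10). By concavity of $\log\det$,
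$$E\log\det S_t\le E\log\det G_t+Cq.\tag{11}$$

*The entropy of the output.* The matrix $S_{t-1}$ is a function of $V_{<t}$. We bound $h(V_t|V_{<t})=h(Z_t|V_{<t})$ using the multivariate Cauchy density
$$g(z)=\frac{\Gamma(\frac{q+1}2)}{\pi^{(q+1)/2}}\,(\det S_{t-1})^{-1/2}\,\big(1+z^\top S_{t-1}^{-1}z\big)^{-(q+1)/2}.$$
By Stirling's formula, the logarithm of the first factor is at least $\frac q2\log q-Cq$. With (11) we obtain
$$h(V)\le\Psi-\frac{Tq}2\log q+CTq+\frac{q+1}2\sum_{t=1}^TE\log\big(1+Z_t^\top S_{t-1}^{-1}Z_t\big).\tag{12}$$

Since $S_t\succeq\sigma(S_{t-1}+Z_tZ_t^\top)$, the matrix determinant lemma gives
$$\log\big(1+Z_t^\top S_{t-1}^{-1}Z_t\big)\le\log\det S_t-\log\det S_{t-1}+q\log\frac1\sigma .$$
Here $q\log(1/\sigma)\le4q/(2q-1)\le3$. So the sum in (12) is at most $3T+E\log\det S_T$. As $G_T\preceq(q^2+2qm^2)\,\mathrm{Id}$, inequality (11) gives $E\log\det S_T\le Cq\log m$. Subtracting (9) from (12) completes the proof. □

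### 5.4 The least loss

**Theorem 12** *Let $2\le q\le m$ and $n\ge9m$. With absolute implied constants,*
$$L^*=\frac{Kq}2\log M+O(Kq\log\log16M+\Delta)\qquad\text{and}\qquad L^*=\Theta(Kq\log2M+\Delta).$$
*The upper bounds are attained by the threshold mix if $K<q$, and by the secret-delay mix with $\eta=1/(16\log16M)$ if $K\ge q$.*

PROOF. The lower bounds are Theorem 7. If $K<q$, then (3) gives $L^*\le C\Delta$, which suffices.

Let $K\ge q$, so that $\Delta=q^2\log(2m/q)$. If $m<q^4$, then $M=m/q$, and we use Lemma 9 with the second bound of Lemma 10. If $m\ge q^4$, then $M=q^3$ and $\log m\le\frac43\log(m/q)$, and we use Lemma 9 with the first bound of Lemma 10 and Lemma 11. In both cases every input distribution satisfies
$$I(A;O|R)\le Tq\Big(\frac12\log M+C\log\frac1\eta\Big)+C\Delta .$$
We have $T\le(1+16\eta)K+1$, $16\eta\log M\le1$ and $q\log M\le\Delta$. Hence
$$L\le\frac{Kq}2\log M+CKq\log\log16M+C\Delta .$$
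This is the first upper bound, and it implies the second. □

The term $\Delta$ is a start-up cost, which stops growing once $n\ge qm$. Up to that length, the threshold mix is optimal within a constant factor. For bounded $M$, and in particular for two candidates, the theorem gives the order of $L^*$ but not its leading constant.

## 6 Relation with existing mixes

### 6.1 Fixed schedules

We say that a mix has a *fixed schedule* if $\pi$ is a composition of independent uniform shuffles of predetermined sets of positions. This includes the threshold mix, the pool mixes that release random subsets of predetermined sizes after predetermined numbers of arrivals, and cascades of these.

**Proposition 13** *A mix of memory $m$ with a fixed schedule has*
$$L\ge\Big\lfloor\frac K2\Big\rfloor\frac{q-1}2\log\frac m{100q}-q\log(n+1).$$

PROOF. We show by induction on the number of shuffles that, for every set $S$ of voters and every real function $f$ on the positions,
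$$\operatorname{Var}\sum_{i\in S}f(\pi(i))\le E\sum_{i\in S}f(\pi(i))^2 .$$
This is clear for the identity. Suppose that we append a shuffle to $\pi$. Let a bar denote the operation that replaces a function, on the shuffled set, by its average there. Sampling without replacement has non-positive covariances. So, given $\pi$, the new sum has mean $\sum_{i\in S}\bar f(\pi(i))$ and variance at most $\sum_{i\in S}(\overline{f^2}-\bar f^{\,2})(\pi(i))$. The law of total variance and the hypothesis for $\bar f$ complete the induction.

Taking for $S$ a block and for $f$ the indicator of a window, we get $\operatorname{Var}B_{t,s}\le EB_{t,s}$. Hence $E|B_t-EB_t|^2\le\ell$. Now apply Lemma 5 with $\ell=2m$, $T=\lfloor K/2\rfloor$, $\tilde B_t=EB_t$ and $\delta^2=q/m$, and use $H(R)\le q\log(n+1)$. □

For fixed $q$ and long elections, all these mixes are therefore worse than the optimum by a factor $\Omega(\log m)$.

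### 6.2 Deadlines

The secret-delay mix occasionally keeps a ballot for many rounds. This cannot be avoided.

**Proposition 14** *Let $d\ge m$ be an integer. If a mix of memory $m$ always satisfies $\pi(i)\le i+d$ for all $i$, then*
$$L\ge\Big\lfloor\frac n{3d}\Big\rfloor\frac{q-1}2\log\frac d{2\pi eq}-q\log(n+1).$$

PROOF. Use the input distribution of Section 4.2 with $\ell=3d$. The $d$ positions in $((t-1)\ell+d,\ (t-1)\ell+2d]$ can only receive ballots of block $t$. Their empirical distribution estimates $\theta_t$ with mean squared error at most $1/d$. We apply (1) to each of the independent vectors $\theta_t$, and subtract $H(R)$. □

So, for fixed $q$, a loss of $O(n/m)$ in long elections requires $d=\Omega(m\log m)$.

### 6.3 Mixes that read the ballots

For comparison, we record the order of the loss in the setting of [1], where the mix sees the votes it has received.

**Proposition 15** *If the mix may read the ballots, the least loss with memory $m$ is $\Theta(Kq)$.*

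PROOF. The lower bound is in Proposition 4. For the upper bound, let $u=\lceil m/2q\rceil$ and receive $\lceil m/2\rceil$ ballots per round. In each round release, for each candidate in turn, the largest available multiple of $u$ ballots. Fewer than $m/2$ ballots remain, so the memory bound holds.

The output of a round is described by $q$ non-negative integers with sum at most $2q$, so it has at most $\binom{3q}q\le8^q$ values. The ballots left at the end are released in sorted order, and are determined by $R$ and the earlier outputs. Hence $H(O|R)\le CKq$. □

Together with Theorem 12, this shows that in a long election the inability to read the ballots multiplies the least loss by $\Theta(\log2M)$. This factor is $O(\log q)$ whatever the size of the memory, and for two candidates it is bounded by an absolute constant.
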